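# WEIGHTED AVERAGE QUANTILE DERIVATIVES ON THE ENTIRE SUPPORT: EFFICIENCY WITHOUT TRIMMING AND A SHARP MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

We study weighted averages of a conditional quantile function and of its derivative over the whole support of $d$ covariates. The conditional distribution is assumed smooth, and the quantiles and their derivatives obey a known growth envelope. We construct untrimmed estimators that are root-$n$ efficient, uniformly over a compact set of quantile levels, when the weights are square integrable and a weighted count of occupied unit cubes is $o(\sqrt n)$. No lower bound on the covariate density is needed. For a constant envelope and bounded weights (including the score, for the derivative), $d$ finite moments of the covariates suffice. No smaller number suffices, even if the covariate distribution is known: with $a<d$ moments, the worst-case rate is $n^{-a/(a+d)}$ up to logarithms. For a constant envelope and a sufficiently Sobolev-smooth density, the density-weighted derivative requires no moments.

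## 1. INTRODUCTION

Let $Q(\tau|x)$ be the conditional quantile function (CQF) of $Y$ given $X=x\in\mathbb R^d$, and let $D=\partial/\partial x_1$. The *weighted average quantile derivative* (AQD) and the *weighted average quantile response* (AQR) are

$$\beta_W(\tau)=\mathbb E[W(X)\,DQ(\tau|X)],\qquad \beta_\phi(\tau)=\mathbb E[\phi(X)Q(\tau|X)].$$

Other coordinates are treated in the same way, and our expansions can be stacked. If $X$ has density $f$, integration by parts turns $\beta_W$ into $\beta_\phi$ with the unknown weight $\phi=-D(Wf)/f$. The choice $W=f$ gives the density-weighted AQD $\beta_f$, a quantile version of the parameter of Powell, Stock, and Stoker (1989).

These averages include regions where data are sparse. Chaudhuri, Doksum, and Samarov (1997) and Belloni et al. (2019) work on a fixed compact set. Lee (2022, Theorems 3–5) lets a trimming level tend to zero and states efficient Gaussian limits for the entire support.

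Lee's conditions are restrictive. If the conditional density is bounded, then for $\phi=1$ or $W=1$ they imply $\int_{f>0}1/f<\infty$, so $\{f>0\}$ has finite volume. Moreover, Proposition 1 shows that the trimming conditions for $\beta_f$ and for $W=1$ then cannot hold at two quantile levels at once. We ask which covariate distributions actually permit efficient estimation.

Our answer has three parts. Each uses Assumption 1, which imposes smoothness on the conditional distribution and a known envelope $\sigma$ on the CQF and its derivatives.

First, Theorems 2 and 3 give efficiency on the entire support under square integrability and an occupancy condition. The covariate distribution is otherwise arbitrary for the AQR. For the AQD, $Wf$ needs one weak derivative in one direction. When the support is bounded, square integrability implies the occupancy condition.

Second, Theorem 4 gives efficiency for $\beta_f$ when $\sigma f$ has more than $1+d/2$ square-integrable derivatives and $\mathbb E\sigma(X)^2<\infty$. For $\sigma=1$, there is no moment condition.

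Third, we prove converses. If $\sigma$ grows like $\|x\|^b$ and $\phi,W$ are bounded, then $d+2b$ covariate moments suffice for the AQR and the AQD, and fewer do not. For the unweighted AQR with $\sigma=1$, the occupancy condition is necessary up to logarithms for *every* covariate distribution.

We next relate these results to other work. Chernozhukov et al. (2021) and Escanciano and Gazzei (2026) debias functionals of conditional quantiles under high-level rate and remainder conditions. They do not characterize the admissible tails.

The closest result to Theorem 3 is that of Hirshberg and Wager (2021), whose balancing criterion we adapt; see also Kong (2025). For conditional *means*, they obtain efficiency with a square-integrable Riesz representer under Donsker conditions. Quantiles add a nonlinear bias, which must be controlled where the representer is large. In addition, our smoothness class need not be Donsker (Remark 2), and this is what allows us to reach the endpoint of $d$ moments. Giessing and Wang (2023) use balancing in high-dimensional linear quantile regression. Tails play a related role in entropy estimation (Berrett, Samworth, and Yuan, 2019; Han et al., 2020).

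Several other tools are borrowed:

- minimax linear smoothing (Donoho, 1994);
- debiased quantile pseudo-outcomes (Kallus and Oprescu, 2023);
- separate folds for separate nuisances (Newey and Robins, 2018);
- exchangeability of leverages (Forster and Warmuth, 2002);
- offset empirical processes (Liang, Rakhlin, and Sridharan, 2015);
- moment-matching priors (Lepski, Nemirovski, and Spokoiny, 1999).

The main new steps are Lemmas 1 and 4. They bound the nonlinear bias and the imbalance by the same occupancy quantity.

Section 2 gives examples, Section 3 defines the estimators, and Section 4 states the theory. Section 5 lists open questions, and the Appendix contains the proofs.

## 2. APPLICATIONS

Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. Consider $Y=g_1(X)+g_2(X)e$, where $e$ is Gaussian or Student $t$ and independent of $X$. Suppose that all derivatives of $g_1,g_2$ of positive order are bounded, and that $g_2$ lies between two positive constants. This covers single-index and partially linear models, in which the AQD identifies coefficients up to scale. Assumption 1 holds with $\sigma=\langle x\rangle$, and with $\sigma=1$ if $g_1$ is bounded.

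Our results give an efficient estimator of the unweighted AQD in each of the following cases:

- $X$ is nondegenerate Gaussian.
- $X$ has bounded support and finite Fisher information for location in direction $x_1$.
- $X$ is multivariate $t$ with more than $d+2$ degrees of freedom, or more than $d$ if $g_1$ is bounded.

For bounded $g_1$, the density-weighted estimator is efficient under every multivariate $t$ design, including the Cauchy.

## 3. ESTIMATION

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with conditional distribution function $F(y|x)$. Fix $\varepsilon\in(0,1/2)$, and put $\mathcal T=[\varepsilon,1-\varepsilon]$ and $\mathcal T_+=[\varepsilon/2,1-\varepsilon/2]$. The Euclidean norm is $\|\cdot\|$. For an $s$ times continuously differentiable function $v$, $\|v\|_{C^s}$ is the largest supremum norm of its derivatives of order at most $s$.

The researcher specifies integers $r\ge2$ and $s\ge1$, and a smooth envelope $\sigma\ge1$ such that each derivative of $\log\sigma$ of positive order is bounded. Examples are $\langle x\rangle^b$ and $e^{b\langle x\rangle}$ for $b\ge0$. Define

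$$R(\tau|x)=Q(\tau|x)/\sigma(x),\qquad \alpha=\sigma\phi,\qquad \rho=2-1/r.$$

A subscript $i$ on a function of $x$ denotes evaluation at $X_i$.

After discarding at most two observations, split the sample into three equal folds. Let $\mathcal J_i$ and $\mathcal K_i$ be the two folds that follow the fold of $i$ in cyclic order.

**First step.** Define

$$\omega_i=\min_{\lambda}\Big\{\|\lambda\|+\sup_{\|v\|_{C^s}\le1}\Big|v(X_i)-\sum_{l\in\mathcal J_i}\lambda_lv(X_l)\Big|\Big\}\in(0,1].$$

This measures how accurately a smooth regression can be estimated at $X_i$. Using a minimizer, set $\hat F_i(y)=\sum_{l\in\mathcal J_i}\lambda_l\mathbf 1\{Y_l\le y\}$. In convex programs, we always select the minimizer of least norm.

Enumerate the polynomials $q$ with rational coefficients that are nondecreasing on $\mathcal T$. Let $\hat R_i$ be the first one that comes within $\omega_i$ of the infimum of

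$$\sup_{\tau\in\mathcal T}|\hat F_i(\sigma_iq(\tau))-\tau|+\omega_i\|q\|_{C^r(\mathcal T)}.\tag{1}$$

With a prime denoting $\partial/\partial\tau$, form the pseudo-outcome

$$V_i(\tau)=\hat R_i(\tau)+\hat R_i'(\tau)\big(\tau-\mathbf 1\{Y_i\le\sigma_i\hat R_i(\tau)\}\big).$$

**Second step.** Each estimator has the form $n^{-1}\sum_i\gamma_iV_i(\tau)$, with weights that depend only on $\mathbf X=(X_1,\dots,X_n)$.

For $\hat\beta_\phi$, take $\gamma_i=\alpha_i$.

For $\hat\beta_W$, with $W$ known, put $\ell v=W\,D(\sigma v)$ and

$$\mathcal I(\gamma)=\sup_{\|v\|_{C^s}\le1}\Big|\sum_i\{\gamma_iv(X_i)-\ell v(X_i)\}\Big|,\qquad \Omega(\gamma)=\sum_i|\gamma_i|\omega_i^\rho .$$

Use the weights $\hat\gamma$ that minimize

$$\mathcal C(\gamma)=\|\gamma\|+\mathcal I(\gamma)+\Omega(\gamma).$$

The three terms account for noise, imbalance, and nonlinear bias. No density is estimated.

For $\hat\beta_f$, take $\gamma_i=-2\sigma_iD\hat f_{(i)}(X_i)$, where

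$$\hat f_{(i)}(x)=\frac3n\sum_{l\in\mathcal K_i}K_h(x-X_l),\qquad K_h=h^{-d}K(\cdot/h),\qquad h=n^{-1/(2s+d)}.$$

The kernel $K\in C_c^\infty(\mathbb R^d)$ is even, integrates to one, and has vanishing moments of orders $1,\dots,2s-2$.

## 4. ASYMPTOTIC PROPERTIES

**Assumption 1 (Conditional distribution).** We have $s>dr/(2r-2)$. For $x$ in a set of probability one, $F(\cdot|x)$ is continuous. The functions $F$ and $R$ extend from this set to $x\in\mathbb R^d$ so that, for some unknown $L<\infty$,

$$\sup_y\|F(y|\cdot)\|_{C^s}\le L,\qquad \sup_{\tau\in\mathcal T}\|R(\tau|\cdot)\|_{C^s}\le L,\qquad \sup_x\|R(\cdot|x)\|_{C^r(\mathcal T_+)}\le L.$$

Let $\mathcal M(L)$ be the set of such conditional laws. Suprema over $\mathcal M(L)$ keep the law of $X$ fixed.

**Assumption 2 (For $\beta_W$).** We have $s>1+d/2$. The covariates have a density $f$, and $Wf$ has a weak derivative $D(Wf)=-\phi f$ on $\mathbb R^d$.

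No moment of $Y$ is assumed. For $r=3$, Assumption 1 requires $s>3d/4$, whereas Lee's AQD theorems use three derivatives in $y$ and more than $1+4d/3$ in $x$. The two sets of assumptions are not nested, because our envelope restricts the growth of $Q'(\tau|x)=1/f_Y(Q(\tau|x)|x)$ and its derivatives.

Set $w=\sigma|\phi|$ for the AQR and $w=\sigma(|\phi|+|W|)$ for the AQD. For $j\in\mathbb Z^d$, let $I_j=j+[0,1)^d$ and $p_j=\mathbb P(X\in I_j)$. Define the *weighted occupancy function*

$$M(t)=\sum_j\int_0^\infty\min\{1,\ t\,\mathbb P(X\in I_j,\ w(X)>u)\}\,du.$$

Up to absolute constants, $M(n)$ equals $\mathbb E\sum_j\max_{i\le n}w_i\mathbf 1\{X_i\in I_j\}$. For $w=1$, the latter is the expected number of occupied cubes.

### 4.1. Conditional Quantile Function

Put $\eta_\tau(X,Y)=Q'(\tau|X)(\tau-\mathbf 1\{Y\le Q(\tau|X)\})$.

**THEOREM 1 (Weighted Bahadur representation).** *Let Assumption 1 hold, let $X$ have any law, and let $\gamma\in\mathbb R^n$ be a function of $\mathbf X$.*

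1. *For a constant $C$ depending only on $L,r,\varepsilon$,*
$$\mathbb E\Big[\sup_{\tau\in\mathcal T}\Big|\sum_i\gamma_i\{V_i(\tau)-R_i(\tau)\}\Big|\ \Big|\ \mathbf X\Big]\le C\{\|\gamma\|+\Omega(\gamma)\}.$$
2. *Suppose $\mathbb E\alpha(X)^2<\infty$, $\sum_i(\gamma_i-\alpha_i)^2=o_p(n)$, and $\Omega(\gamma)=o_p(\sqrt n)$. Then, uniformly on $\mathcal T$,*
$$\sum_i\gamma_i\{V_i(\tau)-R_i(\tau)\}=\sum_i\phi_i\,\eta_\tau(X_i,Y_i)+o_p(\sqrt n).$$

### 4.2. Weighted Average Quantile Response and Derivatives

We call $\hat\beta$ *efficient with influence function* $\varphi_\tau$ if

$$\sup_{\tau\in\mathcal T}\Big|\sqrt n\{\hat\beta(\tau)-\beta(\tau)\}-\frac1{\sqrt n}\sum_i\varphi_\tau(X_i,Y_i)\Big|=o_p(1)$$

and $\sqrt n(\hat\beta-\beta)$ converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process with covariance $\mathbb E[\varphi_{\tau_1}\varphi_{\tau_2}]$. The name is justified because the functions below are the nonparametric efficient influence functions (Newey and Stoker, 1993; Lee, 2022, Remark 1).

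**THEOREM 2 (Weighted AQR).** *Let Assumption 1 hold, and let $\mathbb Ew(X)^2<\infty$.*

1. *If $M(t)=o(\sqrt t)$ as $t\to\infty$, then $\hat\beta_\phi$ is efficient with*
$$\varphi_\tau=\phi(X)\eta_\tau+\phi(X)Q(\tau|X)-\beta_\phi(\tau).$$
2. *If $M(t)=O(t^\zeta)$ for some $\zeta\ge1/2$, then*
$$\sup_{\mathcal M(L)}\mathbb E\sup_{\tau\in\mathcal T}|\hat\beta_\phi(\tau)-\beta_\phi(\tau)|=O(n^{\zeta-1}).$$

**THEOREM 3 (Weighted AQD).** *Let Assumptions 1 and 2 hold, and let $\mathbb Ew(X)^2<\infty$. Then both parts of Theorem 2 hold for $\hat\beta_W$ and $\beta_W$, with*

$$\varphi_\tau=\phi(X)\eta_\tau+W(X)DQ(\tau|X)-\beta_W(\tau).$$

**THEOREM 4 (Density-weighted AQD).** *Let Assumption 1 hold with $s>1+d/2$. Suppose that $\sigma f$ belongs to the Sobolev space $H^s(\mathbb R^d)$ and $\mathbb E\sigma(X)^2<\infty$. Then $\hat\beta_f$ is efficient with*

$$\varphi_\tau=-2Df(X)\eta_\tau+2f(X)DQ(\tau|X)-2\beta_f(\tau).$$

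**Remark 1 (A sufficient condition).** Let $v_j^2=\mathbb E[w^2\mathbf 1_{I_j}]$. For any $u_0>0$, the $j$th term of $M(t)$ is at most

$$u_0+t\,\mathbb E[w^2\mathbf 1_{I_j}\mathbf 1\{w>u_0\}]/u_0.$$

It is therefore at most $2v_j\sqrt t$. Taking $u_0$ to be a small multiple of $\sqrt t$ shows that it is also $o(\sqrt t)$. By dominated convergence, $\sum_jv_j<\infty$ implies $M(t)=o(\sqrt t)$. By Cauchy–Schwarz, it suffices that $\mathbb E[w^2\langle X\rangle^{a}]<\infty$ for some $a>d$. On a bounded support, $\mathbb Ew^2<\infty$ suffices.

**Remark 2 (Donsker conditions).** The Donsker condition for a ball of $C^s(\mathbb R^d)$, $s>d/2$, is $\sum_j\sqrt{p_j}<\infty$ (see van der Vaart, 1996). It fails for $f\propto\langle x\rangle^{-2d}\{\log(e\langle x\rangle)\}^{-2}$. This density has a bounded score and $d$ moments, so Corollary 1 below still gives efficiency when $\sigma=1$.

The next result explains why we do not trim. Lee's Assumption 3 (take $k=1$) and Assumption 4 with $W=1$ (take $k=0$) imply, for bounded bandwidths,

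$$n\delta_n^6\to\infty,\qquad \int_{\mathcal B_n}|Q(\tau|x)Df(x)|f(x)^k\,dx=o(n^{-1/2}).\tag{2}$$

Here $\delta_n$ is the trimming level and $\mathcal B_n=\{x:\sup_{\tau\in\mathcal T}f(x)f_Y(Q(\tau|x)|x)<\delta_n\}$.

**PROPOSITION 1.** *Suppose $f$ has a weak derivative $Df$ on $\mathbb R^d$ and $f_Y(y|x)$ is bounded. For $k\in\{0,1\}$, no sequence $\delta_n$ satisfies (2) at two distinct quantile levels.*

### 4.3. Necessity of the Tail Conditions

Fix $\tau\in\mathcal T$ and an odd integer $m>\max(r,s)$. Let $p_j^+=\mathbb P(X\in j+(-1,2)^d)$. Estimators in the lower bounds may use the law of $X$.

**THEOREM 5 (Lower bound).** *Fix a law of $X$ with $\mathbb Ew^2<\infty$. Let $\beta=\beta_\phi(\tau)$, or let $\beta=\beta_W(\tau)$ under Assumption 2. For $\psi\in C_c^\infty((-1,2)^d)$ with $0\le\psi\le1$, put*

$$\Delta_n=(\log n)^{-m}\sum_{j:\,np_j^+\le1}\big|\mathbb E[\alpha(X)\psi(X-j)^m]\big|.$$

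*There are $L,c,C>0$ such that, for all large $n$ with $\Delta_n\ge Cn^{-1/2}$,*

$$\inf_{\tilde\beta}\sup_{\mathcal M(L)}\mathbb P(|\tilde\beta-\beta|\ge c\Delta_n)\ge1/4.$$

**COROLLARY 1 (Sharp moment condition).** *Let Assumption 1 hold with $\sigma=\langle x\rangle^b$, $b\ge0$, and let $\phi$ be bounded. For the AQD, also let Assumption 2 hold and $W$ be bounded.*

1. *If $\mathbb E\|X\|^{d+2b}<\infty$, then $\hat\beta_\phi$ and $\hat\beta_W$ are efficient.*
2. *Let $a>0$ and $2b\le a<d+2b$. If $\mathbb E\|X\|^a<\infty$, their risks in Theorems 2 and 3 are $O(n^{-(a-b)/(a+d)})$.*
3. *For each such $a$, there is a smooth positive density with bounded score and $\mathbb E\|X\|^a<\infty$ for which the following holds. For both $\beta=\mathbb EQ(\tau|X)$ and $\beta=\mathbb EDQ(\tau|X)$, some $L,c>0$, and all large $n$,*
$$\inf_{\tilde\beta}\sup_{\mathcal M(L)}\mathbb P\big(|\tilde\beta-\beta|\ge c\,n^{-(a-b)/(a+d)}(\log n)^{-m-2}\big)\ge1/4.$$

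The exponent $(a-b)/(a+d)$ is below $1/2$ exactly when $a<d+2b$.

Call $\beta$ *root-$n$ estimable* if, for each $L$, some estimators make $\sqrt n(\tilde\beta-\beta)$ bounded in probability uniformly over $\mathcal M(L)$.

**COROLLARY 2 (Arbitrary covariate distributions).** *Let $\phi=\sigma=1$ and $s>dr/(2r-2)$, and fix any law of $X$. If $M(n)=O(\sqrt n)$, then $\mathbb EQ(\tau|X)$ is root-$n$ estimable. Conversely, if it is root-$n$ estimable, then $M(n)=O(\sqrt n(\log n)^{m+d})$.*

**Remark 3 (Means and quantiles).** When the law of $X$ is known, the mean analogs of the AQR and AQD equal $\mathbb E[\phi(X)Y]$. A sample average estimates them at the root-$n$ rate whenever $\phi(X)Y$ has finite variance. The obstruction in Theorem 5 thus comes from the nonlinearity of the quantile.

## 5. CONCLUSION AND OUTLOOK

Under Assumption 1, quantile averages can be estimated efficiently without trimming when a weighted count of occupied cubes grows more slowly than $\sqrt n$. For bounded weights and polynomial envelopes, this yields the exact number of covariate moments required.

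Logarithmic gaps remain in both corollaries. We do not prove that the occupancy condition is necessary for general weights, or that our smoothness orders are minimal. Numerical implementation and adaptation to $r$, $s$, and $\sigma$ are not studied here.

## APPENDIX

Four lemmas are stated first and proved in Appendix C. Appendix A proves Theorem 1, and Appendix B proves the remaining results.

**Notations.** Constants $c,C$ may change between occurrences. They do not depend on $n$, on the cube, or on the member of $\mathcal M(L)$. For functions of $\tau$, $\|\cdot\|_\infty$ is the supremum over $\mathcal T$. We write VW for van der Vaart and Wellner (1996).

Assumption 1 gives $\rho s/(2s+d)>1/2$. If $s>1+d/2$, put $\mu=d/(2s-2)<1$. Fix $\kappa\in(1/2,1)$ with $\kappa\le\rho s/(2s+d)$ and, if $s>1+d/2$, also $\kappa\le1/(1+\mu)$. For $j\in\mathbb Z^d$ and $k\in\mathbb Z$, define

$$\Gamma(N)=\min(N,N^{1-\kappa}),\qquad A_{jk}=\{x\in I_j:2^k<w(x)\le2^{k+1}\},$$

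$$\Lambda_n=\sum_{j,k}2^k\,\Gamma(n\mathbb P(X\in A_{jk})).$$

**LEMMA 1 (Accuracy on arbitrary sets).** *For every law of $X$ and every Borel set $A\subset I_j$,*

$$\mathbb E\sum_i\omega_i^\rho\mathbf 1\{X_i\in A\}\le C\,\Gamma(n\mathbb P(X\in A)).$$

*Consequently, $\mathbb E\sum_iw_i\omega_i^\rho\le C\Lambda_n$, and $\omega_1\to0$ in probability.*

**LEMMA 2 (Occupancy).** *Let $\mathbb Ew<\infty$ and $\zeta\ge1/2$. If $M(t)=O(t^\zeta)$, then $\Lambda_n=O(n^\zeta)$. The same holds with $o$ in place of $O$.*

**LEMMA 3 (Maximal inequality).** *Let $z_i$ be finitely many independent, centered, right-continuous processes on $\mathcal T$. Let $\bar z_i$ be the sum of $\|z_i\|_\infty$ and the total variation of $z_i$, and let $\delta^2=\sup_\tau\sum_iz_i(\tau)^2$. Then*

$$\mathbb E\Big\|\sum_iz_i\Big\|_\infty\le C(\mathbb E\delta\ \mathbb E\|\bar z\|)^{1/2}\le C\,\mathbb E\|\bar z\|.$$

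**LEMMA 4 (Balance).** *Let Assumption 2 hold and $\mathbb Ew^2<\infty$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C\Lambda_n$ such that, almost surely, for every $\epsilon\in(0,1]$ some $\gamma^*\in\mathbb R^n$ satisfies*

$$|\gamma_i^*-\alpha_i|\le\epsilon w_i\quad(i\le n),\qquad \mathcal I(\gamma^*)\le Z/\epsilon.$$

### A. Proof of Theorem 1 in Section 4.1

**Step 1 [Distribution function].** Put $e_i=\sup_y|\hat F_i(y)-F(y|X_i)|$ and $\xi_i=1+e_i/\omega_i$. Given $\mathbf X$, the bias of $\hat F_i(y)$ is at most $L\omega_i$.

For the centered part, symmetrize and sort the $Y_l$. The supremum over $y$ is then bounded by a maximum of partial sums of the $\lambda_l$ with independent random signs. By the Doob and Khintchine inequalities, its $p$th moment is at most $C_p\|\lambda\|^p$. Hence

$$\mathbb E[\xi_i^p|\mathbf X]\le C_p\qquad\text{for every }p\ge1.\tag{3}$$

**Step 2 [Quantile function].** The function $R_i$ is a $C^r$ limit of admissible polynomials, and $F(\cdot|X_i)$ is uniformly continuous. So the infimum of (1) is at most $e_i+L\omega_i$. With $T_i(\tau)=F(\sigma_i\hat R_i(\tau)|X_i)$, this gives

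$$\|\hat R_i\|_{C^r}\le C\xi_i,\qquad \|T_i-\tau\|_\infty\le C_0\omega_i\xi_i.\tag{4}$$

We claim that

$$\|\hat R_i-R_i\|_\infty\le C\omega_i\xi_i^2,\qquad \|\hat R_i-R_i-R_i'\cdot(T_i-\tau)\|_\infty\le C\omega_i^2\xi_i^3.\tag{5}$$

If $C_0\omega_i\xi_i<\varepsilon/2$, then $T_i(\tau)$ lies in the interior of $\mathcal T_+$, where $R_i$ is continuous. Thus $\hat R_i(\tau)=R_i(T_i(\tau))$, and Taylor's theorem gives (5). Otherwise $\omega_i\xi_i\ge c$, and (5) holds because both left sides are at most $C\xi_i$.

The Landau–Kolmogorov inequality $\|u'\|_\infty\le C\|u\|_\infty^{1-1/r}\|u\|_{C^r}^{1/r}$ now yields

$$\|\hat R_i'-R_i'\|_\infty\le C\omega_i^{\rho-1}\xi_i^2.\tag{6}$$

**Step 3 [Bias and noise].** The variables $U_i=F(Y_i|X_i)$ are i.i.d. uniform and independent of $\mathbf X$. Almost surely, $Y_i\le y$ if and only if $U_i\le F(y|X_i)$, for all $y$. Therefore $V_i-R_i=B_i+\hat z_i$, where

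$$B_i=\hat R_i-R_i+\hat R_i'\cdot(\tau-T_i),\qquad \hat z_i=\hat R_i'\cdot(T_i-\mathbf 1\{U_i\le T_i\}).$$

By (4)–(6), $\|B_i\|_\infty\le C\omega_i^\rho\xi_i^3$. So (3) gives

$$\mathbb E\Big[\Big\|\sum_i\gamma_iB_i\Big\|_\infty\Big|\mathbf X\Big]\le C\,\Omega(\gamma).\tag{7}$$

Fix a fold, and condition on $\mathbf X$ and on the outcomes in the next fold. The $\hat z_i$ in the fixed fold are then independent and centered. Since $T_i$ is continuous and monotone, (4) bounds the supremum and variation of $\hat z_i$ by $C\xi_i$. Applying Lemma 3 to each fold and using (3),

$$\mathbb E\Big[\Big\|\sum_i\gamma_i\hat z_i\Big\|_\infty\Big|\mathbf X\Big]\le C\|\gamma\|.\tag{8}$$

This proves part 1.

**Step 4 [Linearization].** Let $z_i=R_i'\cdot(\tau-\mathbf 1\{U_i\le\tau\})$, so that $\alpha_iz_i=\phi_i\eta_\tau(X_i,Y_i)$. By (7), and by (8) with weights $\gamma_i-\alpha_i$, it remains to bound $\sum_i\alpha_i(\hat z_i-z_i)$.

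For $\epsilon\in(0,1)$, (4), (6), and $\rho-1\ge1/2$ imply

$$|\hat z_i(\tau)-z_i(\tau)|\le C\epsilon^{-1}\omega_i^{1/2}\xi_i^2+L\,\mathbf 1\{|U_i-\tau|\le\epsilon\}.$$

Thus $\delta^2=\sup_\tau\sum_i\alpha_i^2(\hat z_i-z_i)^2$ satisfies

$$\frac{\mathbb E\delta^2}{n}\le C\epsilon^{-2}\,\mathbb E[\alpha_1^2\omega_1]+C\,\mathbb E\sup_\tau\frac1n\sum_i\alpha_i^2\mathbf 1\{|U_i-\tau|\le\epsilon\}.$$

The first term tends to zero by Lemma 1 and dominated convergence. Every interval $[\tau-\epsilon,\tau+\epsilon]$ lies in one of finitely many fixed intervals of length $4\epsilon$. By the $L^1$ law of large numbers, the second term has upper limit at most $C\epsilon$. Hence $\mathbb E\delta^2=o(n)$.

The supremum and variation of $\alpha_i(\hat z_i-z_i)$ are at most $C|\alpha_i|\xi_i$, and $\mathbb E\sum_i\alpha_i^2\xi_i^2=O(n)$. Apply Lemma 3 conditionally as in Step 3, and then Cauchy–Schwarz. This gives $\mathbb E\|\sum_i\alpha_i(\hat z_i-z_i)\|_\infty=o(\sqrt n)$. ■

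### B. Proofs of the Results in Sections 4.2 and 4.3

We start with a fact common to Theorems 2–4. If $s\ge2$, Landau's inequality along lines parallel to the first axis gives

$$\sup_x|DR(\tau|x)-DR(\tau'|x)|\le C|\tau-\tau'|^{1/2}.\tag{9}$$

Consider any term of any of the three influence functions. It has a square-integrable envelope. Its oscillation over a $\tau$-interval of length $\epsilon$ has $L^2$ norm at most $C\sqrt\epsilon$. Its bracketing numbers are therefore polynomial. By VW (Theorems 2.5.6 and 2.14.2), it forms a Donsker class, and the expected supremum of its normalized empirical process is at most $C$. So efficiency follows once the linear expansion is proved.

**Proof of Theorem 2.** Write

$$n(\hat\beta_\phi-\beta_\phi)=\sum_i\alpha_i(V_i-R_i)+\sum_i(\phi_iQ_i-\beta_\phi).$$

For $\gamma_i=\alpha_i$, Lemma 1 gives $\mathbb E\Omega(\gamma)\le C\Lambda_n$. Both parts follow from Lemma 2 and Theorem 1. ■

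**Proof of Theorem 3.** If $g$ and its weak derivative $Dg$ are integrable, then $\int Dg=0$. Taking $g=Wf\sigma v$ gives

$$\mathbb E[\ell v(X)]=\mathbb E[\alpha(X)v(X)]\qquad\text{whenever }\|v\|_{C^1}<\infty.\tag{10}$$

Since $\ell R=W\,DQ$, the definition of $\mathcal I$ gives

$$\Big\|n(\hat\beta_W-\beta_W)-\sum_i\hat\gamma_i(V_i-R_i)-\sum_i(W_iDQ_i-\beta_W)\Big\|_\infty\le L\,\mathcal I(\hat\gamma).\tag{11}$$

Comparing $\hat\gamma$ with the weights in Lemma 4, we have for every $\epsilon\in(0,1]$

$$\mathcal C(\hat\gamma)\le\Big(\sum_i\alpha_i^2\Big)^{1/2}+\epsilon\Big(\sum_iw_i^2\Big)^{1/2}+\frac Z\epsilon+2\sum_iw_i\omega_i^\rho.\tag{12}$$

With $\epsilon=1$, this gives $\mathbb E\mathcal C(\hat\gamma)\le C(\sqrt n+\Lambda_n)$. The risk bound follows from (11), Theorem 1, and Lemma 2.

Now let $M(t)=o(\sqrt t)$, so that $\Lambda_n=o(\sqrt n)$. Since $\epsilon$ is arbitrary in (12),

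$$\mathcal C(\hat\gamma)/\sqrt n\le(\mathbb E\alpha^2)^{1/2}+o_p(1).\tag{13}$$

In particular, $\mathcal I(\hat\gamma)$ and $\|\hat\gamma\|$ are $O_p(\sqrt n)$. By (10) and the law of large numbers, $n^{-1}\sum_i\hat\gamma_iv(X_i)\to_p\mathbb E[\alpha v]$ for each $v\in C_c^\infty$. Such functions are dense in $L^2(\mathbb P_X)$, so Cauchy–Schwarz gives $n^{-1}\sum_i\hat\gamma_i\alpha_i\to_p\mathbb E\alpha^2$.

Expanding the square and using (13), we obtain $\sum_i(\hat\gamma_i-\alpha_i)^2=o_p(n)$. Hence $\|\hat\gamma\|/\sqrt n\to_p(\mathbb E\alpha^2)^{1/2}$. A second use of (13) gives

$$\mathcal I(\hat\gamma)+\Omega(\hat\gamma)=o_p(\sqrt n).$$

Theorem 1 and (11) complete the proof. ■

**Proof of Theorem 4.** Here $\phi=-2Df$. Let $\hat f$ denote any of the three density estimates.

**Step 1 [Weights].** The values of $\sigma$ at points a bounded distance apart are comparable. Also, $\|\sigma g\|_{H^s}$ is equivalent to $\sum_{|\nu|\le s}\|\sigma\partial^\nu g\|_{L^2}$. Separating mean and variance gives, for $|\nu|\le s$,

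$$\mathbb E\|\sigma\partial^\nu\hat f\|_{L^2}^2\le C\|\sigma\partial^\nu f\|_{L^2}^2+\frac{C\,\mathbb E\sigma^2}{nh^{d+2|\nu|}}\le C,$$

and $\mathbb E\|\sigma(\hat f-f)\|_{L^2}^2\le C\{h^2+(nh^d)^{-1}\}\to0$.

On a unit cube, $H^s$ embeds compactly in $C^1$. Ehrling's inequality, summed over cubes, gives for every $\epsilon>0$

$$\sum_j\sup_{I_j}|\sigma Dg|^2\le\epsilon\|\sigma g\|_{H^s}^2+C_\epsilon\|\sigma g\|_{L^2}^2.$$

Taking $g=\hat f-f$ shows that $\max_i|\gamma_i-\alpha_i|=o_p(1)$. Taking $g=\hat f$ shows that $\bar\gamma_j=\mathbb E\sup_{I_j}|2\sigma D\hat f|$ satisfies $\sum_j\bar\gamma_j^2\le C$.

Because $\hat f_{(i)}$ is independent of $(X_i,\omega_i)$, Lemma 1 yields

$$\mathbb E\Omega(\gamma)\le C\sum_j\bar\gamma_j\Gamma(np_j)\le C\sqrt n\Big(\sum_{j:\,p_j>0}p_j\min\{1,(np_j)^{1-2\kappa}\}\Big)^{1/2}=o(\sqrt n).$$

Thus part 2 of Theorem 1 applies.

**Step 2 [Bias].** It remains to expand $n^{-1}\sum_i\gamma_iR_i$. This is the average of three two-sample U-statistics with kernel $-2Q(\tau|x)DK_h(x-x')$. Their common mean is $-2\int K(u)\Psi(hu)\,du$, where

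$$\Psi(u)=\int f(x)Q(\tau|x)Df(x-u)\,dx.$$

The function $fQ=\sigma fR$ is bounded in $H^s$ uniformly in $\tau$, and $Df\in H^{s-1}$. Distributing derivatives between the two factors gives $\|\Psi\|_{C^{2s-1}}\le C$. Integration by parts gives $-2\Psi(0)=\beta_f$. The bias is therefore $O(h^{2s-1})$, which is $o(n^{-1/2})$ because $s>1+d/2$.

**Step 3 [Degenerate part].** The doubly centered part $\mathbb U(\tau)$ of each statistic satisfies

$$\mathbb E\,\mathbb U(\tau)^2+\mathbb E\,\mathbb U'(\tau)^2\le Cn^{-2}h^{-d-2}\,\mathbb E\sigma^2\sup_xf(x)=o(n^{-1}),$$

since $|Q|,|Q'|\le L\sigma$. Hence $\|\mathbb U\|_\infty\le|\mathbb U(\varepsilon)|+\int_{\mathcal T}|\mathbb U'|=o_p(n^{-1/2})$.

**Step 4 [Projection].** The two projections are $-2Q\cdot(K_h*Df)$ and $2K_h*D(fQ)$. They converge boundedly and pointwise to $-2QDf$ and $2D(fQ)$. By (9), all four functions are $1/2$-Hölder in $\tau$, uniformly in $x$ and $n$.

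The empirical processes of the differences thus have vanishing variances. By Hoeffding's inequality, they also have sub-Gaussian increments in the metric $|\tau-\tau'|^{1/2}$, so they are asymptotically equicontinuous. They are therefore uniformly $o_p(1)$.

Each fold occurs once in each role. The limiting projections sum to $2fDQ$, whose mean is $2\beta_f$. Together with Step 1, this gives the expansion. ■

**Proof of Proposition 1.** Let $f_Y\le C_1$ and $\tau_1<\tau_2$. Then $|Q(\tau_1|x)|+|Q(\tau_2|x)|\ge(\tau_2-\tau_1)/C_1$, and $\mathcal B_n\supset\{0<f<\delta_n/C_1\}$. So (2) at both levels implies

$$\int_{0<f<\delta_n/C_1}|Df|f^k=o(n^{-1/2}).$$

On almost every line parallel to the first axis, $f$ is locally absolutely continuous and integrable, and hence has infimum zero. On a set of such lines of positive measure, it exceeds some fixed $c_0>0$. Along each of these lines, the integral is at least $\min(c_0,\delta_n/C_1)^{k+1}/(k+1)$. Thus $\delta_n=o(n^{-1/4})$, which contradicts $n\delta_n^6\to\infty$. ■

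**Proof of Theorem 5.**

**Step 1 [Submodel].** Choose a distribution function $G\in C^{m-1}(\mathbb R)$ with support $[-1,1]$ and positive derivative on $(-1,1)$, such that $G(\theta+|\theta|^m)=\tau+\theta$ for small $|\theta|$. Choose $\chi\in C_c^\infty(-1,1)$ equal to one near zero.

For some $\theta_0\in(0,1)$ and all $|\theta|\le\theta_0$, $G_\theta=G-\theta\chi$ is a distribution function with density at least half that of $G$. Its $\tau$-quantile is $\theta+|\theta|^m$. By the implicit function theorem, its quantile function is $C^{m-1}$ jointly in the level and $\theta$ on $\mathcal T_+\times[-\theta_0,\theta_0]$.

Split $\{j:np_j^+\le1\}$ into residue classes modulo $3\mathbb Z^d$. One class, $J$, carries at least a fraction $3^{-d}$ of the sum defining $\Delta_n$. The functions $\psi_j=\psi(\cdot-j)$, $j\in J$, have disjoint supports. For $|\theta_j|\le\theta_0$, set

$$\theta(x)=\sum_{j\in J}\theta_j\psi_j(x),\qquad F(y|x)=G_{\theta(x)}(y/\sigma(x)).$$

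The $x$-derivatives of $F$ vanish unless $|y|\le\sigma(x)$, and there the derivatives of $y/\sigma(x)$ are bounded. All these laws therefore lie in one $\mathcal M(L)$. Using (10) in the AQD case,

$$\beta=\mathbb E[\alpha(X)R(\tau|X)]=\sum_{j\in J}\big\{\theta_j\mathbb E[\alpha\psi_j]+|\theta_j|^m\mathbb E[\alpha\psi_j^m]\big\}.$$

**Step 2 [Priors].** For odd $m$, the best uniform approximation of $|t|^m$ on $[-1,1]$ by polynomials of degree $k$ has error at least $ck^{-m}$ (Bernstein, 1938). By Hahn–Banach duality, as in Lepski et al. (1999), there are two probability measures on $[-\theta_0,\theta_0]$ whose first $k$ moments agree and whose means of $|\theta|^m$ differ by at least $ck^{-m}$. Take $k=\lceil\log n\rceil$.

Draw the $\theta_j$ independently, from one measure under the first prior and from the other under the second. Interchange the measures at those $j$ with $\mathbb E[\alpha\psi_j^m]<0$. The prior means of $\beta$ then differ by at least $4c\Delta_n$ for some $c>0$. Each prior variance is at most

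$$4\sum_{j\in J}(\mathbb E|\alpha\psi_j|)^2\le4\sum_{j\in J}p_j^+\mathbb E[\alpha^2\psi_j^2]\le4\mathbb E\alpha^2/n.$$

If $\sqrt n\Delta_n$ is large enough, $\beta$ lies within $c\Delta_n$ of its prior mean with probability at least $7/8$.

**Step 3 [Testing].** Suppose that the support of each $\psi_j$, $j\in J$, contains at most $k$ observations. Given $\mathbf X$, the likelihood is then a polynomial of degree at most $k$ in each $\theta_j$, so the two mixtures coincide. Their total variation distance is thus at most

$$\sum_{j\in J}\frac{(np_j^+)^{k+1}}{(k+1)!}\le\frac n{(k+1)!}\le\frac14$$

for large $n$. The two error probabilities of any test sum to at least $3/4$.

Consider the test that selects the prior mean nearer to $\tilde\beta$. Each of its error probabilities is at most $1/8+\sup_{\mathcal M(L)}\mathbb P(|\tilde\beta-\beta|\ge c\Delta_n)$. The result follows. ■

**Proof of Corollary 1.** We have $w\le C\langle x\rangle^b$. Suppose $\mathbb E\|X\|^a<\infty$ with $a>0$ and $a\ge2b$. Then $\mathbb Ew^2<\infty$, and for $u\ge1$,

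$$M(t)\le Cu^{d+b}+Ct\,\mathbb E[\langle X\rangle^b\mathbf 1\{\|X\|>u\}].$$

The expectation is $o(u^{b-a})$. Taking $u=\epsilon t^{1/(d+a)}$ with $\epsilon$ arbitrarily small gives $M(t)=o(t^{(d+b)/(d+a)})$. Parts 1 and 2 follow from Theorems 2 and 3.

For part 3, take

$$f(x)\propto(2+\sin2\pi x_1)f_0(x),\qquad f_0(x)=\langle x\rangle^{-d-a}\{\log(e\langle x\rangle)\}^{-2}.$$

This density has a bounded score and a finite $a$th moment. Choose a nonzero $\psi$ supported in $(0,1/8)^d$. Since $D\log f_0\to0$ at infinity, $D\log f\ge1$ on the support of $\psi_j$ for large $\|j\|$. For both $\phi=1$ and $\phi=-D\log f$, it follows that $|\mathbb E[\alpha\psi_j^m]|\ge c\langle j\rangle^bf_0(j)$ for large $\|j\|$.

Also, $np_j^+\le1$ when $\|j\|\ge u_n=Cn^{1/(d+a)}$. Summing over $u_n\le\|j\|\le2u_n$ gives

$$\Delta_n\ge c\,n^{-(a-b)/(a+d)}(\log n)^{-m-2}.$$

Hence $\sqrt n\Delta_n\to\infty$, and Theorem 5 applies. ■

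**Proof of Corollary 2.** Sufficiency follows from Theorem 2. For necessity, apply Theorem 5 with $\psi=1$ on $[0,1]^d$. Root-$n$ estimability forces $\Delta_n=O(n^{-1/2})$, so

$$\sum_{j:\,p_j^+\le t}p_j\le C\sqrt t\,\{\log(e+1/t)\}^m\qquad(t>0).$$

Call $j$ *good* if each neighboring cube, diagonals included, has mass at most $2p_j$. For such $j$, $p_j^+\le2\cdot3^dp_j$. A dyadic decomposition gives

$$\sum_{j\text{ good}}\min(p_j,1/n)\le\sum_{l\ge0}2^{1-l}\sum_{j\text{ good}:\ p_j\le2^l/n}p_j\le Cn^{-1/2}(\log n)^m.$$

From any cube $j$ of positive mass, move repeatedly to a neighbor with more than twice the current mass. The path stops at a good cube $j^*$ with $p_j\le2^{-|j-j^*|_\infty}p_{j^*}$. For $p\le1$,

$$\sum_{z\in\mathbb Z^d}\min(2^{-|z|_\infty}p,1/n)\le C(\log n)^d\min(p,1/n).$$

Summing over good cubes bounds $M(n)=n\sum_j\min(p_j,1/n)$ as claimed. ■

### C. Proof of Lemmas

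**Proof of Lemma 1.** Let $N=n\mathbb P(X\in A)$. If $N\le1$, use $\omega_i\le1$. Otherwise, cut $I_j$ into $t^d$ equal cubes, where $t=\lceil N^{1/(2s+d)}\rceil$. Let $A'$ be the intersection of $A$ with one of them, and suppose it has positive probability.

Condition on $X_i\in A'$ and on the number $n'$ of observations of $\mathcal J_i$ in $A'$. Label these $n'+1$ points $0,\dots,n'$, with $X_i$ labeled $0$. They are exchangeable. Let $\Pi$ be the orthogonal projection in $\mathbb R^{n'+1}$ onto the vectors of values of polynomials of degree below $s$. Its trace is at most a constant, so $\Pi_{00}$ has conditional mean at most $C/(n'+1)$.

If $\Pi_{00}\le1/2$, put $\lambda_l=\Pi_{0l}/(1-\Pi_{00})$ for $1\le l\le n'$, and give zero weight to the other observations. These weights reproduce the polynomials at $X_i$. They satisfy

$$\|\lambda\|^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le2\Pi_{00},\qquad\Big(\sum_l|\lambda_l|\Big)^2\le2n'\Pi_{00}.$$

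Taylor's theorem then gives

$$\omega_i^2\le C\{\Pi_{00}+t^{-2s}(1+n'\Pi_{00})\}.$$

This bound also holds if $\Pi_{00}>1/2$, because $\omega_i\le1$.

Since $n'$ is binomial, $\mathbb E(n'+1)^{-1}\le3/\{n\mathbb P(X\in A')\}$. Averaging over the sets $A'$ gives

$$\mathbb E[\omega_i^2|X_i\in A]\le C(t^d/N+t^{-2s})\le CN^{-2s/(2s+d)}.$$

Jensen's inequality proves the first claim. For the consequences, take $A=A_{jk}$ and $A=I_j$, and note that the pairs $(X_i,\omega_i)$ are identically distributed. ■

**Proof of Lemma 2.** For $0\le N\le n$,

$$\Gamma(N)\le2\sum_{l:\,1\le2^l\le n}2^{l(1-\kappa)}\min(1,N2^{-l}).$$

Also, $\sum_{j,k}2^k\min\{1,t\mathbb P(X\in A_{jk})\}\le2M(t)$. Therefore

$$\frac{\Lambda_n}{n^\zeta}\le4\sum_{l:\,1\le2^l\le n}2^{l(1-\kappa-\zeta)}\frac{M(n2^{-l})}{(n2^{-l})^\zeta}.$$

We have $1-\kappa-\zeta<0$ and $M(t)\le t\,\mathbb Ew$. The $O$ statement is immediate, and the $o$ statement follows by dominated convergence. ■

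**Proof of Lemma 3.** Symmetrize and condition on the paths. Let $\Phi(\tau)$ be the sum over $i$ of $\bar z_i$ times the variation of $z_i$ on $[\varepsilon,\tau]$. Then

$$0\le\Phi\le\|\bar z\|^2,\qquad\|z(\tau)-z(\tau')\|^2\le|\Phi(\tau)-\Phi(\tau')|.$$

So $\{z(\tau)\}\cup\{0\}$ is covered by $2+\|\bar z\|^2/u^2$ balls of radius $u$. Since $\delta\le\|\bar z\|$, Dudley's entropy bound is at most

$$C\int_0^\delta(\|\bar z\|/u)^{1/2}du\le C(\delta\|\bar z\|)^{1/2}.$$

Take expectations and use Cauchy–Schwarz. ■

**Proof of Lemma 4.** Write $\mathbb S g=\sum_ig(X_i)-n\mathbb Eg(X)$. In Steps 1 and 2, $v$ ranges over $\|v\|_{C^s}\le1$.

**Step 1 [Offset bound].** Fix a measurable function $u$ with $|u|\le Cw$, and let $\tilde v$ stand for one of $v$, $|v|$, or $Dv$. We show that some $Z_1\ge0$ with $\mathbb EZ_1\le C\Lambda_n$ satisfies

$$|\mathbb S(u\tilde v)|\le\epsilon n\,\mathbb E[|u|\tilde v^2]+Z_1/\epsilon\qquad\text{for all }v\text{ and }\epsilon\in(0,1].\tag{14}$$

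Fix $A=A_{jk}$, with probability $p$, and let $N=np$. The class $\mathcal G=\{2^{-k}u\tilde v\mathbf 1_A\}$ is uniformly bounded and closed under multiplication by constants in $[0,1]$.

The unit ball of $C^{s-1}$ on a cube has sup-norm entropy at most $Cz^{-2\mu}$ at radius $z$ (VW, Theorem 2.7.1). So $\mathcal G$ has $L^2$ bracketing entropy at most $C(\sqrt p/z)^{2\mu}$. For $\delta^2\le2p$, its bracketing integral satisfies

$$J(\delta)=\int_0^\delta\sqrt{1+\log N_{[\,]}(z)}\,dz\le Cp^{\mu/2}\delta^{1-\mu}.$$

Suppose $N\ge1$. Put $t=N^{\mu/(1+\mu)}\le\Gamma(N)$ and

$$\Xi=\sup\{|\mathbb Sg|:g\in\mathcal G,\ n\mathbb Eg^2\le t\}.$$

For a uniformly bounded class with $\mathbb Eg^2<\delta^2$, VW (Lemma 3.4.2) bounds $\mathbb E\sup|\mathbb Sg|$ by $C\{\sqrt nJ(\delta)+J(\delta)^2/\delta^2\}$. With $\delta^2=2t/n$, this gives

$$\mathbb E\Xi\le C\{N^{\mu/2}t^{(1-\mu)/2}+N^\mu t^{-\mu}\}\le Ct.$$

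The Hoffmann-Jørgensen inequality for bounded summands (VW, Proposition A.1.6) gives $(\mathbb E\Xi^2)^{1/2}\le C(\mathbb E\Xi+1)\le Ct$. By rescaling, every $g\in\mathcal G$ satisfies

$$|\mathbb Sg|\le\Xi\max\{1,(n\mathbb Eg^2/t)^{1/2}\}\le\epsilon n\mathbb Eg^2+Z_{jk}/\epsilon,$$

where $Z_{jk}=\Xi+\Xi^2/t$ has mean at most $C\Gamma(N)$.

If $N<1$, the final bound holds with $Z_{jk}=C(N+\sum_i\mathbf 1\{X_i\in A\})$, which also has mean at most $C\Gamma(N)$.

Multiply by $2^k$ and sum over $j,k$, using $2^kg^2\le C|u|\tilde v^2\mathbf 1_A$. Rescaling $\epsilon$ proves (14).

**Step 2 [Derivative term].** The function $|W|f$ has a weak derivative bounded in absolute value by $|\phi|f$. Since $s\ge2$, integration by parts gives

$$\mathbb E[\sigma|W|(Dv)^2]=-\int v\,D(\sigma|W|f\,Dv)\le C\,\mathbb E[w|v|].\tag{15}$$

By (10), the function $\ell v-\alpha v=(WD\sigma-\alpha)v+\sigma WDv$ has mean zero. Apply (14) to its two terms, and use (15) and $v^2\le|v|$. This gives

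$$\Big|\sum_i(\ell v-\alpha v)(X_i)\Big|\le C\epsilon n\,\mathbb E[w|v|]+Z_2/\epsilon.$$

Next, (14) with $u=w$, $\tilde v=|v|$, and $\epsilon=1/2$ gives

$$n\mathbb E[w|v|]\le2\sum_iw_i|v(X_i)|+Z_3.$$

Both $Z_2$ and $Z_3$ have mean at most $C\Lambda_n$. Combine these bounds, rescale $\epsilon$, and use homogeneity in $v$. For some $Z$ with $\mathbb EZ\le C\Lambda_n$, we obtain

$$\Big|\sum_i(\ell v-\alpha v)(X_i)\Big|\le\epsilon\sum_iw_i|v(X_i)|+\frac Z\epsilon\|v\|_{C^s}\tag{16}$$

for all $v$ of finite $C^s$ norm and all $\epsilon\in(0,1]$.

**Step 3 [Duality].** Equip $\mathbb R^n\times C^s$ with the seminorm $(z,v)\mapsto\epsilon\sum_iw_i|z_i|+(Z/\epsilon)\|v\|_{C^s}$. By (16), this seminorm dominates the linear functional $\sum_i(\ell v-\alpha v)(X_i)$ on the subspace where $z_i=v(X_i)$ for all $i$.

Extend the functional by the Hahn–Banach theorem. The extension has the form $\sum_ic_iz_i+\mathcal Lv$, with $|c_i|\le\epsilon w_i$ and $|\mathcal Lv|\le(Z/\epsilon)\|v\|_{C^s}$. The weights $\gamma_i^*=\alpha_i+c_i$ have the required properties. ■
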